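# A short proof of the error bound for scaled underdamped Langevin MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**. Zajic showed that when the Hessian of the potential varies little, underdamped Langevin MCMC with a suitable friction matrix needs a number of steps only linear in the condition number. We derive this bound from one coupling and one differential inequality, under a weaker assumption on the Hessian. The iteration count printed in the original theorem contains two substitution errors. We prove the count that precedes them, with a better rate, and show that both must be corrected.

## 1. Introduction

Error bounds for Langevin Markov chain Monte Carlo (MCMC) are commonly assembled from several separate estimates. One shows that the diffusion contracts, bounds the error of a single discretized step in terms of the kinetic energy, and controls that energy along the whole run. A recursion then sums the errors. Cheng, Chatterji, Bartlett and Jordan [2] used this plan for the underdamped equation. Zajic [1] carried it over to a scaled equation, in which the friction is a multiple of the Hessian at a fixed point. For Hessians that vary little, this reduced the dependence on the condition number from quadratic to linear.

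Here we obtain the bound of [1] more directly. We run the algorithm alongside one stationary diffusion, with the same noise, and differentiate the distance between the two. This bounds the distance by a decaying term plus a small multiple of the largest root-mean-square velocity of the algorithm. That velocity is in turn at most the stationary velocity plus the distance, and the two inequalities together give the theorem. The eigenvalue perturbation argument of [1], its solution formula, its one-step error estimates, its recursion and its inductive kinetic energy lemma are all dispensed with.

Section 2 describes the algorithm and recalls the result of [1], including the correction it needs. Section 3 states and proves the theorem, and ends with two short lemmas. The first evaluates the initial distance. The second is a counterexample to the uncorrected count and plays no part in the proof.

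We know of no proof of the scaled bound other than that of [1], but several works are close in method. The choice of friction and the cancellation it produces are due to [1]. The synchronous coupling in the coordinates $(x,x+v)$ is taken from [2], as is the comparison of the velocity with its stationary value. In [3], Dalalyan and Riou-Durand remove the separate energy lemma by absorbing part of each local error into the contraction, and our last step is a global form of that idea. In [4] and [5], the local error is instead taken at stationarity, after a contraction analysis of the discrete scheme. The Langevin bounds of [3,4,5] are for scalar friction, and their proofs retain an auxiliary process restarted at each step, local error estimates and a recursion. Coupling an interpolated algorithm directly to the diffusion, as we do, appears for example in [6], for a third-order equation.

## 2. Background and Algorithm

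We write $|\cdot|$ for the Euclidean and operator norms, and $\|Y\|=(E|Y|^2)^{1/2}$ for a random vector $Y$. The Wasserstein distance $W_2(\mu,\nu)$ is the infimum of $\|Y-Y'\|$ over all pairs with $Y\sim\mu$ and $Y'\sim\nu$. The potential $f:\mathbb R^d\to\mathbb R$ satisfies the assumptions of [1]:

(A1) $f$ is of class $C^2$ and $\nabla f$ is $L$-Lipschitz.

(A2) $f$ is $m$-strongly convex, with $m>0$.

Fix a point $\hat y$, let $\hat m\in[m,L]$ be the least eigenvalue of $\nabla^2f(\hat y)$, and put

$$\Theta=\sup_x\frac{|\nabla^2f(x)-\nabla^2f(\hat y)|}{\hat m},\qquad \hat\kappa=\frac L{\hat m},\qquad u=\frac2{\hat m},\qquad A=u\nabla^2f(\hat y).$$

In [1] the point $\hat y$ minimizes $\Theta$, but any point will do here. Directly from these definitions,

$$A\succeq 2I,\qquad x\mapsto Ax-u\nabla f(x)\ \text{ is }2\Theta\text{-Lipschitz},\qquad u\nabla f\ \text{ is }2\hat\kappa\text{-Lipschitz}. \tag{1}$$

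With $B$ a standard Brownian motion in $\mathbb R^d$, the scaled underdamped Langevin equation is

$$dv_t=-Av_t\,dt-u\nabla f(x_t)\,dt+\sqrt{2uA}\,dB_t,\qquad dx_t=v_t\,dt. \tag{2}$$

Its coefficients are Lipschitz, so it has a unique strong solution. The only other fact we use about it is the standard one that, for any constant symmetric positive definite $A$, the law

$$p^*(x,v)\propto\exp\Big(-f(x)-\frac{|v|^2}{2u}\Big)$$

is invariant (see [7]). The Hamiltonian part of (2) conserves both volume and the exponent, and the rest is an Ornstein–Uhlenbeck equation for $v$ with invariant law $N(0,uI)$.

**Algorithm**: Choose a step size $\delta>0$ and a point $x^0$ within distance $\mathcal D$ of the minimizer $x^*$ of $f$. Let $\tau(t)=\delta\lfloor t/\delta\rfloor$. Starting from $(\tilde x_0,\tilde v_0)=(x^0,0)$, solve

$$d\tilde v_t=-A\tilde v_t\,dt-u\nabla f(\tilde x_{\tau(t)})\,dt+\sqrt{2uA}\,dB_t,\qquad d\tilde x_t=\tilde v_t\,dt. \tag{3}$$

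The $n$th iterate is $(\tilde x_{n\delta},\tilde v_{n\delta})$, and $p^{(n)}$ is its law.

Within each step (3) is linear, and its solution is the Gaussian update that defines the algorithm of [1]. Since $\nabla f$ grows at most linearly, the solution has bounded second moments on bounded time intervals.

To recall the result of [1], we abbreviate

$$W=W_2(p^{(0)},p^*),\qquad R=\sqrt{\frac dm+\mathcal D^2},\qquad S=\frac{2d}m+\mathcal D^2 .$$

Suppose $\Theta<1/2$ and take

$$\delta=\sqrt{\frac5{73728}}\;\frac{\varepsilon(1-2\Theta)}{\hat\kappa R}. \tag{4}$$

(At $\Theta=1/2$ this step size vanishes and there is nothing to prove.) The argument of [1] concludes that, for small $\varepsilon$, one has $W_2(p^{(n)},p^*)\le\varepsilon$ as soon as

$$n\ge\frac1{(1-2\Theta)\delta}\log\frac{8W}\varepsilon. \tag{5}$$

Its last line substitutes (4) and the estimate $W^2\le2S$ into (5). The outcome is printed in [1, Theorem 1] as

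$$n\ge\frac{\hat\kappa R}{\varepsilon(1-2\Theta)^2}\sqrt{\frac{18432}5}\,\log\frac{16S}\varepsilon=\frac1{2(1-2\Theta)\delta}\log\frac{16S}\varepsilon. \tag{6}$$

Between (5) and (6) a factor of $2$ is lost, and the bound for $W^2$ is used in place of a bound for $W$. Lemma 2 shows that (6) is not sufficient in general, even if the factor of $2$ is restored. The result to be proved is therefore the sufficiency of (5), with the step size (4) unchanged.

## 3. Theorem Statement and Proof

**Theorem 1.** Suppose $\Theta<1$, and set $\rho=1-\Theta$ and $\beta=24\hat\kappa\delta/\rho$.

(a) If $\beta\le1$, then for every $n\ge0$,

$$W_2(p^{(n)},p^*)\le\big(4e^{-\rho n\delta}+\beta\big)W .$$

(b) Let $\Theta<1/2$ and $0<\varepsilon\le5R$, and let $\delta$ be given by (4). Then $W_2(p^{(n)},p^*)\le\varepsilon$ whenever $\rho n\delta\ge\log(8W/\varepsilon)$. In particular (5) is sufficient, and so is

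$$n\ge\frac{\hat\kappa}{\varepsilon(1-2\Theta)^2}\sqrt{\frac{73728}5}\sqrt{\frac dm+\mathcal D^2}\;\log\frac{8\sqrt{2(2d/m+\mathcal D^2)}}\varepsilon .$$

**Remark:** If $1/3<\Theta<1/2$, then $\rho>2(1-2\Theta)$. In that range, (b) shows that even the printed count (6) suffices for small $\varepsilon$.

**Proof:** Let $(x_t,v_t)$ solve (2) with the same Brownian motion as (3), starting from $(x_0,v_0)\sim p^*$ independent of $B$. Define

$$\xi_t=(\tilde x_t-x_t,\ \tilde v_t-v_t),\qquad K=\sup_{t\le n\delta}\|\tilde v_t\|<\infty .$$

By stationarity, $W_2(p^{(n)},p^*)\le\|\xi_{n\delta}\|$. Since $p^{(0)}$ is a point mass, $\|\xi_0\|=W$. Since $\tilde v_0=0$, we also have $\|v_t\|=\|v_0\|\le W$.

We pass to the coordinates

$$z_t=\tilde x_t-x_t,\qquad w_t=z_t+\tilde v_t-v_t,\qquad r_t=|(z_t,w_t)| .$$

The maps $(a,b)\mapsto(a,b\pm a)$ have norm at most $2$, so $r_t\le2|\xi_t|$ and $|\xi_t|\le2r_t$. On subtracting (2) from (3) the noise cancels, leaving

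$$\dot z=w-z,\qquad \dot w=w-z-Aw+g+h, \tag{7}$$

where

$$g_t=Az_t-u\big(\nabla f(\tilde x_t)-\nabla f(x_t)\big),\qquad h_t=u\big(\nabla f(\tilde x_t)-\nabla f(\tilde x_{\tau(t)})\big).$$

By (1) and the identity $\tilde x_t-\tilde x_{\tau(t)}=\int_{\tau(t)}^t\tilde v_s\,ds$, we have for $t\le n\delta$

$$|g_t|\le2\Theta|z_t|,\qquad \|h_t\|\le2\hat\kappa\delta K. \tag{8}$$

Along each path $r$ is locally Lipschitz. When $r^2/2$ is differentiated using (7), the terms $\langle z,w\rangle$ cancel. As $A\succeq2I$ and $2|z||w|\le r^2$, we get for almost every $t$

$$r\dot r=-r^2-\langle w,(A-2I)w\rangle+\langle w,g+h\rangle\le-\rho r^2+r|h| . \tag{9}$$

Hence $\dot r\le-\rho r+|h|$ almost everywhere. (A zero of $r$ is a minimum, so $\dot r$ vanishes there if it exists.) Integrating gives $r_t\le e^{-\rho t}r_0+\int_0^te^{-\rho(t-s)}|h_s|\,ds$. By Minkowski's inequality and (8), for $t\le n\delta$,

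$$\|r_t\|\le e^{-\rho t}\|r_0\|+\frac{2\hat\kappa\delta}\rho K. \tag{10}$$

In the original coordinates this yields

$$\|\xi_t\|\le4e^{-\rho t}W+\frac\beta6K. \tag{11}$$

The same inequality controls $K$. Indeed, $\|\tilde v_t\|\le\|v_t\|+\|\xi_t\|\le5W+K/6$ for all $t\le n\delta$. Taking the supremum gives $K\le6W$, and inserting this in (11) at $t=n\delta$ proves (a).

For (b), we have $73728/5>120^2$, so (4) gives $\beta\le\varepsilon/(5R)\le1$. By Lemma 1, $\beta W\le2\varepsilon/5$. The condition on $n$ gives $4e^{-\rho n\delta}W\le\varepsilon/2$, so (a) bounds the error by $\varepsilon$. The last assertion follows from $\rho\ge1-2\Theta$ and $W\le\sqrt{2S}$. ∎

**Remark:** Keeping the term discarded in (9) improves the dependence on the condition number. Put $M=A-2I$ and $\Delta_t=\tilde x_t-\tilde x_{\tau(t)}$. By (1), $|h-M\Delta|\le4|\Delta|$, and completing the square gives

$$\langle w,M(\Delta-w)\rangle\le\tfrac14\langle\Delta,M\Delta\rangle\le\tfrac12\hat\kappa|\Delta|^2 .$$

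Taking expectations in the identity in (9), we find that $N_t=\|r_t\|$ satisfies

$$\tfrac12\tfrac{d}{dt}N^2\le-\rho N^2+4\delta KN+\tfrac12\hat\kappa\delta^2K^2 .$$

With $b=5\sqrt{\hat\kappa}\,\delta K/\rho$, it follows that $\dot N\le-\rho(N-b)$ almost everywhere on $\{N>b\}$, and so $N_t\le e^{-\rho t}N_0+b$. This is (10) with $5\sqrt{\hat\kappa}$ in place of $2\hat\kappa$. Thus (a) also holds with $\beta=60\sqrt{\hat\kappa}\,\delta/\rho$. For $\varepsilon\le4R$, the step size $\delta=\rho\varepsilon/(240\sqrt{\hat\kappa}R)$ then gives accuracy $\varepsilon$ once

$$n\ge\frac{240\sqrt{\hat\kappa}\,R}{\rho^2\varepsilon}\log\frac{16R}{\varepsilon}.$$

We close with the two lemmas. The first is a standard estimate (compare [8] and [1, Lemma 3]), which we prove for completeness.

**Lemma 1.** $W^2\le2S\le4R^2$.

**Proof:** Let $(x,v)\sim p^*$. Strong convexity and integration by parts give

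$$m\,E|x-x^*|^2\le E\langle\nabla f(x),x-x^*\rangle=d,$$

with no boundary term because $e^{-f}$ has Gaussian decay. Also $E|v|^2=ud\le2d/m$. Therefore

$$W^2=E|x^0-x|^2+E|v|^2\le2\mathcal D^2+\frac{2d}m+\frac{2d}m=2S\le4R^2 .$$

∎

**Lemma 2.** Let $d=1$, $f(x)=mx^2/2$, $L=m$ and $x^0=\mathcal D=m^{-1/2}$, so that $\Theta=0$. Take $\delta$ as in (4), fix $c>0$, and let $n$ be the least integer with $n\delta\ge c\log(16S/\varepsilon)$. For all sufficiently small $\varepsilon$,

$$W_2(p^{(n)},p^*)\ge\frac{\mathcal D}2\Big(\frac\varepsilon{48\mathcal D^2}\Big)^c-\frac\varepsilon{10}.$$

The printed count (6) is the case $c=1/2$. The right side is then $\sqrt{\varepsilon/192}-\varepsilon/10$, which exceeds $\varepsilon$ for all small $\varepsilon$. Restoring only the factor of $2$ is the case $c=1$, and for $\mathcal D=1/192$ the right side is then $1.9\,\varepsilon$.

**Proof:** We use the notation of the proof of Theorem 1. Here $\hat\kappa=\rho=1$, $A=2$, $g=0$ and $S=3\mathcal D^2$. By (7), the complex number $\zeta_t=Ez_t+iEw_t$ satisfies

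$$\dot\zeta=-(1+i)\zeta+iEh,\qquad\zeta_0=(1+i)\mathcal D .$$

From (8) and $K\le6W$ we have $|Eh_t|\le12\delta W=\beta W/2\le\varepsilon/5$. Solving the equation gives

$$|\zeta_{n\delta}|\ge\sqrt2\,\mathcal De^{-n\delta}-\frac\varepsilon5\ge\mathcal D\Big(\frac\varepsilon{48\mathcal D^2}\Big)^c-\frac\varepsilon5,$$

where we used the minimality of $n$ and $\sqrt2e^{-\delta}\ge1$, valid since $\delta\le1/24$. The Wasserstein distance between two laws is at least the distance between their means. Hence $W_2(p^{(n)},p^*)\ge|E\xi_{n\delta}|\ge|\zeta_{n\delta}|/2$. ∎

## 4. Conclusion

The error bound of [1], with its final substitution corrected, follows from the single inequality (9) applied over the whole run. The resulting estimate bounds the velocity of the algorithm as well as its error, so no separate energy analysis is needed. The argument extends the admissible range from $\Theta<1/2$ to $\Theta<1$, raises the rate from $1-2\Theta$ to $1-\Theta$, and makes the smallness condition on $\varepsilon$ explicit. With a different step size, it also gives an iteration count proportional to $\sqrt{\hat\kappa}$.
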